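# Sharp chi-square bounds for inference on individual eigenvalues of a singular Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the population eigenvalues are infinitely dispersed, the $k$th eigenvalue of a Wishart matrix with $n\ge k$ degrees of freedom is approximately $\lambda_k\chi^2_\nu$, where $\nu=n-k+1$. We show in what sense this is the best case for inference on $\lambda_k$. In every dimension, the Fisher information about $\log\lambda_k$ in all the sample eigenvalues has supremum $\frac12\max(\nu,n/k)$ over covariance matrices. For $\nu\ge2$, no eigenvalue-based test detects a change in $\lambda_k$ alone with more than the nominal power of the chi-square test, provided that both nominal error probabilities exceed an explicit, superexponentially small threshold. An example shows that some such threshold is needed. For two populations with $\nu\ge3$ and under a similar restriction, the supremum of the power of eigenvalue-based tests for equality of the $k$th eigenvalues is exactly the nominal power of the one-sided $F$ test. Here the alternatives have a given ratio of the two eigenvalues, and exchanging these must preserve the order of both spectra.

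## 1. Introduction

The joint density of the eigenvalues of a Wishart matrix contains a hypergeometric function of two matrix arguments (James, 1964). Inference on an individual population eigenvalue therefore usually rests on an approximation. Takemura and Sheena (2005) obtained chi-square limits for a non-singular Wishart matrix with infinitely dispersed population eigenvalues. Sheena and Takemura (2007) based tests and intervals on such limits, and suggested that inference on the largest eigenvalue becomes easier as it separates from the others. Shimizu and Hashiguchi (2023) treated the singular case. They approximated the $k$th sample eigenvalue by $\lambda_k\chi^2_{n-k+1}$ and derived an $F$ approximation for comparing two populations.

These results concern particular statistics in a particular limit. They leave open whether another function of the sample eigenvalues, or another covariance matrix, could recover some of the $k-1$ lost degrees of freedom. The elementary finite-sample bound assumes known eigenvectors and allows all $n$ of them. The closest result known to us is due to Sheena (2012). For fixed dimension and fixed distinct population eigenvalues, it gives the information about $\log\lambda_k$ in the sample eigenvalues as

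$$\frac12\Big\{n-\sum_{j\ne k}\frac{\lambda_j^2}{(\lambda_j-\lambda_k)^2}\Big\}+O(n^{-1}).$$

This expansion is not uniform near ties and does not reach the singular case. In high dimensions, Onatski et al. (2013) found the asymptotic power envelope of eigenvalue-based tests against a single spike. The bounds proved here are non-asymptotic and require no gaps between population eigenvalues.

Section 2 compares the score of the sample eigenvalues with weighted sums of independent chi-square variables. This gives the exact supremum of the information, including the case $k>n$. It also shows that the chi-square power cannot be exceeded except at very small error probabilities, where we give a counterexample. Section 3 proves the corresponding statement for the $F$ test, under an ordering condition on the alternative and a restriction on the error probabilities. Section 4 evaluates these restrictions numerically.

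## 2. Information and power bounds for eigenvalues of a singular Wishart matrix

Let $W=XX^\top\sim W_m(n,\Sigma)$, where the $n$ columns of $X$ are independent $N_m(0,\Sigma)$ vectors. The singular case is $m>n$, but we assume no relation between $m$ and $n$. Write $\lambda_1\ge\dots\ge\lambda_m>0$ for the eigenvalues of $\Sigma$ and $\ell=(\ell_1,\dots,\ell_m)$ for the ordered eigenvalues of $W$. Put $\lambda_0=\ell_0=\infty$ and $\lambda_{m+1}=\ell_{m+1}=0$. The law of $\ell$ does not depend on the eigenvectors of $\Sigma$, so we take $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_m)$ and $X=\Sigma^{1/2}Z$, where $Z$ has independent standard normal entries.

Fix $k\le m$ and let $\nu=n-k+1$. When $\nu\ge1$, $\chi$ denotes a $\chi^2_\nu$ variable, with density $g_\nu$ and distribution function $G_\nu$. Differentiating the normal density gives, for bounded measurable $\phi$,

$$2\lambda_k\frac{\partial}{\partial\lambda_k}E\phi(\ell)=E[(U-\nu)\phi(\ell)],\qquad U=E[W_{kk}/\lambda_k\mid\ell]-(k-1).\tag{1}$$

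Hence the Fisher information about $\log\lambda_k$ in $\ell$, with all other population eigenvalues known, is $\mathcal I_k(\Sigma)=\mathrm{Var}(U)/4$. For a single observation $\lambda_k\chi$, formula (1) holds with $\chi$ in place of $U$, and the information is $\nu/2$. Our task is to compare $U$ with $\chi$.

Let $S_{[j]}$ be the leading $j\times j$ block of a matrix $S$. For a partition $\kappa$, put $\Delta_\kappa(S)=\prod_j|S_{[j]}|^{\kappa_j-\kappa_{j+1}}$. Let $(dH)$ be the invariant probability measure on $O(p)$. For symmetric $p\times p$ matrices and partitions with at most $p$ parts, the zonal polynomials satisfy

$$\int\mathrm{etr}(BHSH^\top)(dH)=\sum_\kappa\frac{C_\kappa(B)C_\kappa(S)}{|\kappa|!\,C_\kappa(I_p)},\qquad \frac{C_\kappa(S)}{C_\kappa(I_p)}=\int\Delta_\kappa(HSH^\top)(dH),\tag{2}$$

where $C_\kappa(I_p)>0$; see Muirhead (1982, Chapter 7) and Faraut and Korányi (1994, Chapter XI). In particular, $C_\kappa(B)\ge0$ when $B$ is positive semidefinite.

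**Lemma 1.** *Let $p\ge2$, let $\mu=(\mu_1,\dots,\mu_{p-1},0)$ be a partition, and put $d=2\mu_1+p-1$. If $S_0\ne O$ is positive semidefinite and $S=HS_0H^\top$, then*

$$\int_{O(p)}\Big\{S_{pp}+d\,\frac{S_{1p}^2}{S_{11}}-\sum_{j=1}^p\frac{S_{1j}^2}{S_{11}}\Big\}\Delta_\mu(S)\,(dH)=0.$$

*Proof.* We have $S_{11}>0$ almost surely and $S_{1j}^2/S_{11}\le S_{jj}$. By dominated convergence, we may assume that $S_0$ is positive definite.

For $j<p$, let $R_j$ denote differentiation along the rotation of coordinates $j$ and $p$, so that

$$R_jS_{ab}=\delta_{ap}S_{jb}-\delta_{aj}S_{pb}+\delta_{bp}S_{aj}-\delta_{bj}S_{ap}.$$

By invariance, $\int R_jf(S)(dH)=0$ for smooth $f$. Put $\psi_j=S_{1j}S_{1p}/S_{11}$. Then

$$R_1\psi_1=S_{11}-S_{pp},\qquad R_j\psi_j=(S_{1j}^2-S_{1p}^2)/S_{11}\quad(1<j<p).$$

For $i<p$, the derivative $R_j\log|S_{[i]}|$ equals $-2\sum_{b\le i}(S_{[i]}^{-1})_{jb}S_{bp}$ if $j\le i$, and vanishes otherwise. Thus $\sum_{j<p}S_{1j}R_j\log|S_{[i]}|=-2S_{1p}$ for every $i<p$. The exponents in $\Delta_\mu$ sum to $\mu_1$, so

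$$\sum_{j<p}\psi_jR_j\Delta_\mu=-2\mu_1\frac{S_{1p}^2}{S_{11}}\Delta_\mu.$$

The integrand in the lemma is therefore $-\sum_{j<p}R_j(\psi_j\Delta_\mu)$. ∎

For a partition $\kappa$ with at most $\min(n,k-1)$ parts, and for $1\le i\le k$, define

$$d_i=2\kappa_i+k-i,\qquad w_i=\frac1{d_i+1}\prod_{j<i}\frac{d_j}{d_j+1},\qquad N_i=\nu+d_i+k-i.$$

Since $d_k=0$, telescoping gives $\sum_iw_i=1$ and $d_iw_i=\sum_{j>i}w_j$. Also, $w_{i+1}/w_i=d_i/(d_{i+1}+1)\ge1$. Hence

$$w_1\le\dots\le w_k,\qquad N_iw_i=\nu w_i+\sum_{j>i}(w_i+w_j),\qquad\sum_{i=1}^kN_iw_i=n.\tag{3}$$

With $r=\min(n,k)$ and independent $V_i\sim\chi^2_{N_i}$ for $i\le r$, put

$$Q_\kappa=\sum_{i=1}^rw_iV_i-(k-1).$$

If $k>n$, then $w_{n+1}=\dots=w_k$ and $\sum_{i>n}N_i=\sum_{i=n+1}^k(n+k+1-2i)=0$. In all cases, therefore,

$$EQ_\kappa=\nu,\qquad\mathrm{Var}(Q_\kappa)=2\sum_{i=1}^kN_iw_i^2.\tag{4}$$

**Proposition 1.** *For every $\Sigma$ there is a probability distribution $(\pi_\kappa)$ on these partitions such that*

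$$Eh(U)\le\sum_\kappa\pi_\kappa Eh(Q_\kappa)$$

*for all nonnegative convex $h$. Of the ordering of the eigenvalues, only $\lambda_j\ge\lambda_k$ for $j<k$ is needed.*

*Proof.* For $k=1$ this is Jensen's inequality. Let $k\ge2$, and rescale so that $\lambda_k=1$. Let $X_1$ consist of the first $k$ rows of $X$, and let $a$ be the vector of eigenvalues of $A=X_1X_1^\top$. The matrix $X^\top X-X_1^\top X_1$ is independent of $X_1$ and has an orthogonally invariant law. The conditional law of $\ell$ given $X_1$ thus depends only on $a$, and

$$U=E\big[E[A_{kk}\mid a]\mid\ell\big]-(k-1).\tag{5}$$

With respect to $P_0=W_k(n,I_k)$, the law of $A$ has density proportional to $\mathrm{etr}(BA_{[k-1]})$, where $B=\frac12\mathrm{diag}(1-1/\lambda_j)_{j<k}$ is positive semidefinite. Rotations of the first $k-1$ coordinates preserve $P_0$, $a$ and $A_{kk}$. The joint law of $(a,A_{kk})$ is therefore unchanged if this density is replaced by another with the same average over $O(k-1)$. By (2), we may replace it by a multiple of $\sum_\kappa C_\kappa(B)\Delta_\kappa(A)/|\kappa|!$.

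The coefficients are nonnegative, and terms with more than $n$ parts vanish because $A$ has rank at most $n$. We may thus compute $E[A_{kk}\mid a]$ under a mixture $\sum\pi_\kappa P_\kappa$, where $dP_\kappa\propto\Delta_\kappa\,dP_0$.

Under $P_0$, Bartlett's decomposition gives $A=TT^\top$, where $T$ is a $k\times r$ lower trapezoidal matrix with independent entries, $T_{ii}^2\sim\chi^2_{n-i+1}$, and $T_{ji}\sim N(0,1)$ for $j>i$. Since $\Delta_\kappa(A)=\prod_iT_{ii}^{2\kappa_i}$, passing to $P_\kappa$ only changes the degrees of freedom of $T_{ii}^2$ to $\nu+d_i$. The column sums $V_i=\sum_jT_{ji}^2$ are then independent $\chi^2_{N_i}$ variables.

Put $M_i=\sum_{j=i}^rT_{kj}^2$, so that $M_1=A_{kk}$ and $M_{r+1}=0$. For $i\le\min(r,k-1)$, let $S$ be the Schur complement of $A_{[i-1]}$ in $A$. It has order $p=k-i+1$, and

$$S_{pp}=M_i,\qquad S_{1p}^2/S_{11}=M_i-M_{i+1},\qquad\sum_jS_{1j}^2/S_{11}=V_i.$$

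Rotations of the last $p$ coordinates preserve $P_0$, $a$ and $A_{[i-1]}$, and act on $S$ by conjugation. Moreover, $\Delta_\kappa(A)$ is a function of $A_{[i-1]}$ times $\Delta_{(\kappa_i,\dots,\kappa_k)}(S)$. Lemma 1 gives

$$E_\kappa[(d_i+1)M_i-d_iM_{i+1}-V_i\mid a]=0.$$

This also holds for $i=k\le n$, since then $d_k=0$ and $M_k=V_k$. Iterating over $i$ yields

$$E_\kappa[A_{kk}\mid a]=E_\kappa\Big[\sum_{i\le r}w_iV_i\;\Big|\;a\Big].$$

The result follows from (5) and Jensen's inequality. ∎

The laws $P_\kappa$ are Riesz distributions (Hassairi and Lajmi, 2001). For the connection between triangular models of this kind and spherical functions, see Forrester (2024).

To prove sharpness, we record the limit of Takemura and Sheena (2005) and Shimizu and Hashiguchi (2023) in pathwise form. Let $m,n$ be fixed, let $k\le n$, and put

$$\eta=\max(\lambda_k/\lambda_{k-1},\ \lambda_{k+1}/\lambda_k).$$

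Let $\xi\sim\chi^2_\nu$ be the squared distance from the $k$th row $z_k$ of $Z$ to the span of the preceding rows. It is independent of $|z_k|^2-\xi$. As $\eta\to0$, the matrix $\lambda_kA^{-1}$ tends to $\mathrm{diag}(0,\dots,0,1/\xi)$. Weyl's inequality gives $0\le\ell_j-a_j\le\lambda_{k+1}\|Z\|^2$ for $j\le k$. Hence

$$\ell_k/\lambda_k\to\xi\quad\text{almost surely as }\eta\to0.\tag{6}$$

If $\sigma_j>0$ is the smallest singular value of the first $j$ rows of $Z$, the minimax principle also gives

$$\sigma_j^2\le\ell_j/\lambda_j\le\|Z\|^2,\qquad j\le\min(m,n).\tag{7}$$

In particular, (6) holds in $L^2$.

**Theorem 1.** *For all $m,n\ge1$ and $1\le k\le m$,*

$$\sup_{\Sigma>0}2\,\mathcal I_k(\Sigma)=\max\Big(n-k+1,\ \frac nk\Big).$$

*Proof.* By (3) and (4),

$$\tfrac12\mathrm{Var}(Q_\kappa)=\nu\sum_iw_i^2+\sum_{i<j}w_i(w_i+w_j)\le\nu\sum_iw_i^2+2\sum_{i<j}w_iw_j=1+(n-k)\sum_iw_i^2.$$

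Since $1/k\le\sum_iw_i^2\le1$, this is at most $\nu$ when $k\le n$, and at most $n/k$ when $k>n$. Proposition 1 with $h(x)=(x-\nu)^2$ gives the upper bound.

For the lower bound, every nonconstant square-integrable statistic $t(\ell)$ satisfies

$$\mathrm{Var}(U)\ge\mathrm{Cov}(|z_k|^2,t)^2/\mathrm{Var}(t).$$

If $k\le n$, take $t=\ell_k/\lambda_k$ and let $\eta\to0$. The right side tends to $2\nu$ by (6). If $k>n$, take $t=\mathrm{tr}\,W$, $\lambda_1=\dots=\lambda_k=1$ and $\lambda_{k+1}\to0$. The right side tends to $(2n)^2/(2nk)=2n/k$. ∎

**Corollary 1.** *Fix $n$ and $k$, and consider any sequence of dimensions, spectra and statistics $t(\ell)$. Suppose that, for every $b$ in some interval $(b_0,1]$, we have $t(\ell)/(b\lambda_k)\stackrel d\to\chi^2_d$ when $\lambda_k$ alone is replaced by $b\lambda_k$. Then $d\le\max(n-k+1,n/k)$.*

*Proof.* Call this maximum $\nu^*$, and let $\phi=f(t/\lambda_k)$ with $f$ bounded and continuous. The variance bound in Theorem 1 remains valid when $\lambda_k$ is decreased, by the last sentence of Proposition 1. Thus (1) gives

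$$|2b\,\partial_bE_b\phi|\le(2\nu^*\mathrm{Var}_b\,\phi)^{1/2}.$$

Integrate over $[b,1]$, pass to the limit along the sequence, divide by $1-b$, and let $b\to1$. We obtain $\mathrm{Cov}(\chi^2_d,f(\chi^2_d))^2\le2\nu^*\mathrm{Var}f(\chi^2_d)$. Taking truncations of $f(x)=x$ gives $d\le\nu^*$. ∎

Shimizu and Hashiguchi (2023) contrast their varying degrees of freedom with the value $n$ in the high dimension, low sample size literature (Jung and Marron, 2009). In the sense of Corollary 1, no correction computed from the sample eigenvalues restores $n$ degrees of freedom when $k\ge2$.

A bound on power needs more than a comparison of variances. For $\nu\ge2$, put

$$c_\nu=\frac{\nu+2}{\nu-1},\qquad\varepsilon_\nu=G_\nu(c_\nu).$$

The next proof uses the gamma Stein equation (Luk, 1994), solved on the whole line as in Döbler and Peccati (2018).

**Lemma 2.** *Let $\nu\ge2$ and $Q=Q_\kappa$. Let $\zeta$ be either a constant at least $c_\nu$, or an independent integrable variable whose density is nondecreasing on $(-\infty,c_\nu]$. Then*

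$$E(Q-\zeta)_+\le E(\chi-\zeta)_+,\qquad E(\zeta-Q)_+\le E(\zeta-\chi)_+.$$

*Proof.* The two inequalities are equivalent because $EQ=E\chi$. Put

$$D(c)=E(\chi-c)_+-E(Q-c)_+,\qquad\gamma=(\nu-1)/2,\qquad\mathcal Af(x)=2xf'(x)-(x-\nu)f(x).$$

*Step 1.* Suppose that $f\in C^1(\mathbb R)$, that $u=-f'$ is bounded and nonnegative, and that $e^{\gamma x}u(x)$ is nondecreasing. We claim that $E\mathcal Af(Q)\le0$.

Integration by parts in each $V_i$ gives $E[(Q-\nu)f(Q)]=2E[\sum_iw_i^2V_if'(Q)]$. Therefore

$$E\mathcal Af(Q)=-2E[Yu(Q)],\qquad Y=\sum_iw_i(1-w_i)V_i-(k-1).$$

Let $\tilde E$ denote expectation under the law reweighted by $e^{-\gamma Q}$. The $V_i$ remain independent, with means $N_i/\{1+(\nu-1)w_i\}$. Both $Y$ and $e^{\gamma Q}u(Q)$ are nondecreasing in each $V_i$, and such functions of independent variables have nonnegative covariance (Esary et al., 1967). It thus suffices to show that $\tilde EY\ge0$.

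The numbers $\omega_i=w_i/\{1+(\nu-1)w_i\}$ are nondecreasing in $i$. By (3), $\tilde EY=\nu(1-\sum_iN_iw_i\omega_i)$, and

$$\sum_iN_iw_i\omega_i\le\nu\sum_iw_i\omega_i+\sum_{i<j}(w_i\omega_j+w_j\omega_i)=\sum_i\omega_i(\nu w_i+1-w_i)=1.$$

This proves the claim.

*Step 2.* Define

$$J_-(x)=\frac12\int_0^1t^{\nu/2-1}e^{x(1-t)/2}dt\quad(x\in\mathbb R),\qquad J_+(x)=\frac12\int_1^\infty t^{\nu/2-1}e^{x(1-t)/2}dt\quad(x>0).$$

Then $\mathcal AJ_-=1$ and $\mathcal AJ_+=-1$. For $x>0$, we have $J_-=G_\nu/(2xg_\nu)$ and $J_+=(1-G_\nu)/(2xg_\nu)$. The function $J_-'$ is positive, increasing and convex. The function

$$-J_+'(x)=\frac14\int_0^\infty s(1+s)^{\nu/2-1}e^{-xs/2}ds$$

is positive, decreasing and convex. Since $\nu\ge2$, integration by parts gives

$$\frac x2\int_0^\infty s^2(1+s)^{\nu/2-1}e^{-xs/2}ds\le\Big(\frac\nu2+1\Big)\int_0^\infty s(1+s)^{\nu/2-1}e^{-xs/2}ds.$$

Consequently,

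$$\{\log(-J_+')\}'(x)\ge-\frac{\nu+2}{2x}\ge-\gamma\qquad(x\ge c_\nu).\tag{8}$$

For $c>0$, put

$$e_+=E(\chi-c)_+=2cg_\nu(c)+(\nu-c)\{1-G_\nu(c)\},\qquad e_-=E(c-\chi)_+=e_++c-\nu.$$

Define $f_c=-e_+J_-$ on $(-\infty,c]$ and $f_c=e_-J_+-1$ on $[c,\infty)$. The two expressions agree at $c$, and

$$\mathcal Af_c(x)=(x-c)_+-E(\chi-c)_+.$$

This equation shows that $f_c$ is $C^1$ and that $E\mathcal Af_c(Q)=-D(c)$. If $c\ge c_\nu$, then $u_c=-f_c'$ satisfies the conditions of Step 1 by (8). Hence

$$D(c)\ge0\qquad(c\ge c_\nu).\tag{9}$$

*Step 3.* We next show that

$$\int_b^{c_\nu}D(c)\,dc\ge0\qquad(b<c_\nu).\tag{10}$$

For $c\le0$, we have $D(c)=-E(c-Q)_+\le0$. It is therefore enough to treat $0<b<c_\nu$ and $b=-\infty$.

The function $f_*(x)=-(x+\nu+2)/2$ satisfies $\mathcal Af_*=(x^2-E\chi^2)/2$, which for $x>0$ equals $\int_0^\infty\mathcal Af_c\,dc$. For $x>0$ and $f\in C^1(\mathbb R)$, we have $f(x)=\{2xg_\nu(x)\}^{-1}\int_0^xg_\nu\,\mathcal Af$. Thus

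$$\int_0^\infty f_c(x)\,dc=f_*(x),\qquad\int_0^\infty u_c(x)\,dc=\tfrac12\qquad(x>0).\tag{11}$$

Take $f=\int_b^{c_\nu}f_c\,dc$ if $b>0$, and $f=f_*-\int_{c_\nu}^\infty f_c\,dc$ if $b=-\infty$. Since $\int_{\mathbb R}D=(E\chi^2-EQ^2)/2$, in both cases $E\mathcal Af(Q)=-\int_b^{c_\nu}D$.

By (11), $u=-f'$ is a positive multiple of $J_-'$ on $(-\infty,b]$ and a positive multiple of $-J_+'$ on $[c_\nu,\infty)$. Between $b$ and $c_\nu$ it has the form

$$u=\tfrac12-K_1J_-'-K_2(-J_+'),\qquad K_1,K_2\ge0,$$

where the last term is absent if $b=-\infty$. So $u$ is concave there. It is also positive. For $b>0$, it is an integral of positive functions. For $b=-\infty$, it decreases to its positive value at $c_\nu$.

It follows that $u'/u$ is nonincreasing on $(b,c_\nu]$. Because $\mathcal Af$ is $C^1$, $u$ is $C^1$ on $x>0$. By (8), $u'/u\ge-\gamma$ at $c_\nu$, and hence on $(b,c_\nu]$. Step 1 applies and proves (10).

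Finally, the restriction of the density of $\zeta$ to $(-\infty,c_\nu]$ is a mixture of indicators of intervals $(b,c_\nu]$. Thus (9) and (10) give $ED(\zeta)\ge0$. ∎

A test below is a measurable function with values in $[0,1]$.

**Theorem 2.** *Let $\nu\ge2$, and let $\lambda,\lambda'$ be ordered spectra that differ only in the $k$th entry. Let $\beta^*$ be the power of the most powerful level-$\alpha$ test of $\lambda_k\chi^2_\nu$ against $\lambda_k'\chi^2_\nu$.*

*(a) If $\alpha\ge\varepsilon_\nu$ and $1-\beta^*\ge\varepsilon_\nu$, then every test with $E_\lambda\phi(\ell)\le\alpha$ satisfies $E_{\lambda'}\phi(\ell)\le\beta^*$.*

*(b) If $k\ge2$ and $0<\alpha\le G_{2\nu+2}(2)$, then there are such spectra and a test with $E_\lambda\phi(\ell)\le\alpha$ and $E_{\lambda'}\phi(\ell)>\beta^*$.*

*Proof.* (a) Let $\beta(s)$ be the rejection probability of a test $\phi$ when the $k$th eigenvalue is $s\le\lambda_{k-1}$. For $t>0$, put $\beta_0(s)=\Pr(s\chi>t)$ and $c=t/s$. If $c\ge c_\nu$, then (1), Proposition 1 and Lemma 2 give

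$$2s\beta'(s)=E[(U-c)\phi]+(c-\nu)\beta(s)\le E(\chi-c)_++(c-\nu)\beta(s).$$

For $\beta_0$, the same relation holds with equality. Hence $2s(\beta-\beta_0)'\le(c-\nu)(\beta-\beta_0)$. After multiplication by a positive integrating factor, $\beta-\beta_0$ is therefore nonincreasing as long as $s\le t/c_\nu$.

If $\lambda_k'>\lambda_k$, choose $t$ so that $\beta_0(\lambda_k)=\alpha$. The condition $1-\beta^*\ge\varepsilon_\nu$ means that $\lambda_k'\le t/c_\nu$, and the claim follows.

If $\lambda_k'<\lambda_k$, apply the same argument to $1-\phi$, with $\beta_0(\lambda_k)=1-\alpha$. The condition $\alpha\ge\varepsilon_\nu$ means that $\lambda_k\le t/c_\nu$. The difference $\beta-\beta_0$ is nonnegative at $\lambda_k$, and hence at $\lambda_k'$.

(b) Take $\lambda_{k-1}=\lambda_k=1$ and $\lambda_k'=s<1$, and let $\lambda_{k-2}\to\infty$ and $\lambda_{k+1}\to0$. As in the proof of (6), only the last $2\times2$ block of $A^{-1}$ survives. Its inverse is a Schur complement with law $W_2(\nu+1,\mathrm{diag}(1,s))$. Thus $\ell_{k-1}+\ell_k$ tends to $V+sV'$, where $V,V'$ are independent $\chi^2_{\nu+1}$ variables. The null corresponds to $s=1$.

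Choose $t\le2$ with $G_{2\nu+2}(t)=\alpha$. By symmetry, the derivative of $\Pr(V+sV'\le t)$ with respect to $-s$ at $s=1$ is

$$\tfrac14E\big[(2\nu+2-V-V')1_{\{V+V'\le t\}}\big]>\nu\alpha/2.$$

For the chi-square test, this derivative is $\frac12E[(\nu-\chi)1_{\{G_\nu(\chi)\le\alpha\}}]<\nu\alpha/2$. The limiting test is therefore strictly more powerful for some $s<1$. The strict inequality survives a small decrease of $t$. The test that rejects when $\ell_{k-1}+\ell_k\le t$ then has the required properties for sufficiently dispersed spectra. ∎

**Remark 1.** By Stirling's formula, $\log\varepsilon_\nu\sim-\frac12\nu\log\nu$ and $\log G_{2\nu+2}(2)\sim-\nu\log\nu$. For $k\ge2$, the logarithm of the level at which the bound breaks down is thus determined up to an asymptotic factor of two. We do not determine the exact level.

## 3. Application to comparing individual eigenvalues of two populations

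Let $W^{(i)}\sim W_m(n_i,\Sigma^{(i)})$, $i=1,2$, be independent, and use superscripts to distinguish their eigenvalues. The hypothesis considered by Shimizu and Hashiguchi (2023) is

$$H_0:\lambda_k^{(1)}=\lambda_k^{(2)}.$$

Put $\nu_i=n_i-k+1$, and let $\chi_1,\chi_2$ be independent chi-square variables with $\nu_1,\nu_2$ degrees of freedom. Define $q$ by $\Pr(\chi_1>q\chi_2)=\alpha$. The one-sided $F$ test rejects when $\ell_k^{(1)}>q\ell_k^{(2)}$. Its nominal power at the ratio $\theta>1$ is $\Pr(\theta\chi_1>q\chi_2)$.

We consider the alternatives

$$\lambda_k^{(1)}=\theta\lambda_k^{(2)},\qquad\lambda_{k+1}^{(1)}\le\lambda_k^{(2)},\qquad\lambda_k^{(1)}\le\lambda_{k-1}^{(2)}.\tag{12}$$

The two inequalities say that exchanging the $k$th eigenvalues leaves both spectra ordered. The remaining eigenvalues are otherwise arbitrary.

To apply Lemma 2 to two samples, we need an elementary bound on the mode of a sum of gamma variables.

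**Lemma 3.** *If $\nu\ge3$, the density of $Q_\kappa$ is nondecreasing on $(-\infty,\nu-2]$.*

*Proof.* The density $p$ of $\sum_iw_iV_i$ is a convolution of log-concave densities. It is therefore unimodal, and its mode $x_0$ is positive. Let $p_i$ be the convolution of $p$ with the density of $w_i\chi^2_2$. Since $xg_N(x)=Ng_{N+2}(x)$,

$$xp(x)=\sum_iN_iw_ip_i(x),\qquad2w_ip_i'=p-p_i.$$

Differentiate the first identity at $x_0$, where $p'=0$ and $p_i\le p$. By (3),

$$2p(x_0)=\sum_iN_i(p-p_i)(x_0)\ge\sum_iN_iw_i(p-p_i)(x_0)=(n-x_0)p(x_0).$$

Hence $x_0-(k-1)\ge\nu-2$. ∎

**Theorem 3.** *Let $\nu_1,\nu_2\ge3$ and $\theta>1$, and suppose that*

$$q\le\frac{\nu_1-2}{c_{\nu_2}},\qquad\frac q\theta\ge\frac{c_{\nu_1}}{\nu_2-2}.\tag{13}$$

*Then, in every dimension $m\ge k$,*

$$\sup E\phi(\ell^{(1)},\ell^{(2)})=\Pr(\theta\chi_1>q\chi_2),$$

*where the supremum is over all level-$\alpha$ tests of $H_0$ based on the sample eigenvalues and all pairs of covariance matrices satisfying (12).*

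*Proof.* Let $U_1,U_2$ be the variables in (1) for the two samples. We first show that, for any two spectra,

$$E(U_1-cU_2)_+\le E(\chi_1-c\chi_2)_+\qquad(q/\theta\le c\le q).\tag{14}$$

By Proposition 1, applied to each sample, we may replace $U_1,U_2$ by independent variables $Q_1,Q_2$ of the form $Q_\kappa$. By Lemma 3 and (13), the density of $Q_1/c$ is nondecreasing up to $c_{\nu_2}$, and that of $c\chi_2$ is nondecreasing up to $c_{\nu_1}$. Two applications of Lemma 2 give

$$E(Q_1-cQ_2)_+\le E(Q_1-c\chi_2)_+\le E(\chi_1-c\chi_2)_+,$$

which proves (14).

Now fix an alternative satisfying (12). We join it to the null value that is least favourable in the classical variance-ratio problem (cf. Lehmann and Stein, 1948). Define $s_0$ and $s_1(t),s_2(t)$ by

$$\frac{1+q}{s_0}=\frac q{\lambda_k^{(1)}}+\frac1{\lambda_k^{(2)}},\qquad\frac1{s_1}=\frac1{s_0}-t,\qquad\frac1{s_2}=\frac1{s_0}+qt,$$

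for $0\le t\le1/s_0-1/\lambda_k^{(1)}$. Replace the two $k$th eigenvalues by $s_1,s_2$ and keep all the others fixed. This path starts in $H_0$ and ends at the given alternative. Both spectra stay ordered by (12), and $c=qs_2/s_1$ decreases from $q$ to $q/\theta$.

Let $\beta(t)$ be the rejection probability of $\phi$, and put $\beta_0(t)=\Pr(s_1\chi_1>qs_2\chi_2)$. By (1),

$$\frac2{s_1}\beta'=E[(U_1-cU_2)\phi]-(\nu_1-c\nu_2)\beta,\qquad\frac2{s_1}\beta_0'=E(\chi_1-c\chi_2)_+-(\nu_1-c\nu_2)\beta_0.$$

Thus (14) gives

$$(\beta-\beta_0)'\le-\tfrac12s_1(\nu_1-c\nu_2)(\beta-\beta_0).$$

Since $\beta(0)\le\alpha=\beta_0(0)$, we have $\beta\le\beta_0$ along the whole path. This is the upper bound.

For the reverse inequality, we modify the $F$ test so that it has level $\alpha$ on all of $H_0$. Fix $q'>q$. Let $\bar\eta$ be the larger of the two values of $\eta$, and let $\hat\eta$ be the same quantity computed from the sample eigenvalues. By (6), there is $\eta_0>0$ such that $\Pr(\ell_k^{(1)}>q'\ell_k^{(2)})\le\alpha$ under $H_0$ whenever $\bar\eta\le\eta_0$.

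Since $k+1\le n_i$, (7) gives $\bar\eta/K\le\hat\eta\le K\bar\eta$, where $K$ is a finite random variable that does not depend on the spectra. So there is $\delta>0$ such that $\Pr(\hat\eta\le\delta)\le\alpha$ whenever $\bar\eta>\eta_0$.

The test that rejects when both $\ell_k^{(1)}>q'\ell_k^{(2)}$ and $\hat\eta\le\delta$ therefore has level $\alpha$. Its power tends to $\Pr(\theta\chi_1>q'\chi_2)$ along alternatives (12) with $\bar\eta\to0$. Letting $q'\downarrow q$ completes the proof. ∎

**Remark 2.** The upper bound uses the level condition at only one pair of spectra, so it applies even if all the other population eigenvalues are known. It also limits tests that use the sample eigenvectors. Averaging such a test over independent uniform rotations of the two samples produces a level-$\alpha$ test based on the eigenvalues. Its power is the average of the original power over the population eigenvectors. This average, and hence the worst-case power over eigenvectors, obeys the bound in Theorem 3.

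## 4. Numerical study

We evaluate the restrictions in Theorems 2 and 3. When $\nu_1=\nu_2=\nu$, condition (13) says that the level and the nominal type II error probability are both at least

$$\delta_\nu=\Pr\{F_{\nu,\nu}>(\nu-2)/c_\nu\}.$$

For even $\nu$, the thresholds are Poisson or binomial tail probabilities, so no simulation is needed. Table 1 gives them to two significant figures.

**Table 1.** Thresholds for the error probabilities.

| $\nu$ | $\varepsilon_\nu$ (Theorem 2(a)) | $G_{2\nu+2}(2)$ (Theorem 2(b)) | $\delta_\nu$ (Theorem 3) |
|---|---|---|---|
| 6 | $4.7\times10^{-2}$ | $8.3\times10^{-5}$ | $1.4\times10^{-1}$ |
| 8 | $6.2\times10^{-3}$ | $1.1\times10^{-6}$ | $2.9\times10^{-2}$ |
| 10 | $6.3\times10^{-4}$ | $1.0\times10^{-8}$ | $4.5\times10^{-3}$ |
| 20 | $6.9\times10^{-10}$ | $7.5\times10^{-21}$ | $3.6\times10^{-8}$ |

Tests at the 5% level with nominal power up to 95% are already covered at $\nu=6$ for one population and at $\nu=8$ for two.

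For example, let $n_1=n_2=20$, $k=11$, $\alpha=0.05$ and $\theta=2$. With known eigenvectors, the $F_{20,20}$ test has power about $0.45$. By Theorem 3, the supremum for tests based on the sample eigenvalues is the $F_{10,10}$ power, about $0.27$. No dimension and no choice of the other eigenvalues satisfying (12) permits a larger value.
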